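# Directionally Differentiable Partitions of Unity on Every Normed Space, With Application to Selections of Set-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every open covering of a real normed space has a subordinated locally finite partition of unity whose members are, locally, differences of Lipschitz convex functions. In particular, they are Hadamard directionally differentiable everywhere. No separability, completeness or smoothness is assumed, so the result covers $\ell_\infty$, which has no continuous Gâteaux differentiable bump function. The differentiability cannot in general be made uniform in the direction: a Banach space carrying a locally Lipschitz bump with that stronger property is an Asplund space.

We deduce that every non-empty closed convex subset of a Banach space is the range of a Hadamard directionally differentiable retraction. We also show that a multifunction on a normed space, with non-empty closed convex images in $\mathbb R^n$, is semi-differentiable on its whole graph if and only if its images are the ranges of a jointly Hadamard directionally differentiable family of retractions. Such a multifunction has one Castaing representation to which the delta-theorem applies at every parameter value.

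**Keywords:** partition of unity, delta-convex function, Hadamard directional derivative, selections, retractions, Castaing representation, delta-theorem

## 1 Introduction

Selections of multifunctions are often assembled from local pieces, and so one is led to ask: "How much differentiability survives when local selections are glued together over an arbitrary normed space?"

The gluing is done by a partition of unity. Continuous partitions exist on every metric space and underlie Michael's selection theorem [16]. Dommisch [9] used smooth partitions on $\mathbb R^m$ to obtain smooth selections of convex-valued mappings with open preimages. Stochastic programming needs larger domains, since its parameters are distributions or objective functions. It also needs less than smoothness. The delta-theorem requires only a Hadamard directional derivative, which may be nonlinear [20].

Dentcheva [4] studied selections of this kind for semi-differentiable multifunctions from a normed space $X$ into $\mathbb R^n$. Her first construction uses Steiner centers, as in [11]. It works with compact sets, assumes Lipschitz behaviour, and was developed further in [5]. Her second construction avoids these assumptions by means of a continuous partition of unity. It yields differentiability only at a prescribed point, or on a prescribed uniformly discrete set. This is a real restriction in statistics, where the relevant point is unknown.

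The theory of smooth partitions of unity does not remove the restriction. Gâteaux smooth partitions exist on weakly countably determined spaces, and $C^1$ partitions exist when the norm and its dual are locally uniformly rotund [8, Section VIII.3]. See also [14, 22] and the overview in [15, Remark 2.6]. However, a space containing $\ell_\infty$ has no continuous Gâteaux differentiable bump function. This excludes $C^{0,1}[0,1]$ and $C^{1,1}[0,1]$, which are spaces of the type used in [4].

Approximation by differences of convex functions meets a geometric obstruction as well. Cepedello Boiso [3] proved that a Banach space is superreflexive exactly when every Lipschitz function on it can be approximated, uniformly on bounded sets, by differences of convex functions that are bounded on bounded sets. For arbitrary normed spaces, the best regularity of partitions of unity known to us is Lipschitz continuity.

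We show that for directional differentiability there is no obstruction at all.

- Every normed space admits partitions of unity that are locally differences of Lipschitz convex functions (Theorem 3.2). Consequently, every continuous mapping between normed spaces is a uniform limit of Hadamard directionally differentiable mappings.
- For locally Lipschitz partitions on a Banach space, directional differentiability that is uniform in the direction forces the space to be Asplund (Theorem 3.4).
- Every non-empty closed convex subset of a Banach space is a Hadamard directionally differentiable retract (Theorem 4.2).
- For non-empty closed convex images in $\mathbb R^n$, semi-differentiability is equivalent to the existence of a directionally differentiable family of retractions onto the images (Theorem 4.4 and Corollary 4.5). No Lipschitz condition or boundedness is needed.

Section 2 fixes the notions of differentiability. Section 3 treats partitions of unity, and Section 4 selections and retractions. Section 5 draws the consequences for Castaing representations and convergence in distribution. Section 6 illustrates them on stochastic programs.

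Two limitations should be mentioned. The construction uses a well-ordering, so it is not an algorithm. It also gives no common bound for the Lipschitz constants in a partition, and we do not claim that our approximations preserve Lipschitz constants.

## 2 Differentiability of mappings and multifunctions

Throughout, $X$ and $Y$ are real normed spaces and $D$ is an arbitrary subset of $X$. We write $d(x,A)$ for the distance from $x$ to $A$, with $d(x,\emptyset)=\infty$.

Fix $x\in D$. A sequence $(t_k,h_k)$ is *admissible for the direction $h$* if
$$t_k>0,\qquad t_k\to0,\qquad h_k\to h,\qquad x+t_kh_k\in D .$$
The directions having an admissible sequence form the contingent cone $T_D(x)$.

**Definition 2.1** *A mapping $f:D\to Y$ is (Hadamard) directionally differentiable at $x$ if, for every $h\in T_D(x)$, the limit*
$$f'(x;h)=\lim_{k\to\infty}t_k^{-1}\big(f(x+t_kh_k)-f(x)\big)$$
*exists and is the same for all sequences admissible for $h$.*

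Directional differentiability is always meant in this sense. The sum, product and chain rules follow directly from the definition. Lipschitz convex functions on $X$ are directionally differentiable everywhere.

Every sequence $x_k\to x$ in $D$ comes from a sequence admissible for the direction $0$, namely
$$t_k=\|x_k-x\|^{1/2}+1/k,\qquad h_k=(x_k-x)/t_k. \tag{1}$$
In particular, directional differentiability at $x$ implies continuity at $x$.

Convergence of subsets of $\mathbb R^n$ is that of Kuratowski–Painlevé. A multifunction $F:D\rightrightarrows\mathbb R^n$ is *continuous* if $x_k\to x$ implies $F(x_k)\to F(x)$. Equivalently, $F$ is lower semi-continuous and its graph is closed in $D\times\mathbb R^n$. The next notion is due to Penot [17].

**Definition 2.2** *$F$ is semi-differentiable at $(x,y)\in\operatorname{graph}F$ if, for every $h\in T_D(x)$, the sets*
$$C_k=t_k^{-1}\big(F(x+t_kh_k)-y\big) \tag{2}$$
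*converge to a set $DF(x,y;h)$ that is the same for all sequences admissible for $h$.*

Let $\operatorname{pr}_C$ denote the Euclidean projection onto $C$, and $\operatorname{ri}C$ the relative interior of $C$. We use three facts about non-empty closed convex sets $C_k\to C$ in $\mathbb R^n$; see [18, Chapter 4].

- **(F1)** If $w_k\to w$, then $\operatorname{pr}_{C_k}w_k\to\operatorname{pr}_Cw$.
- **(F2)** If $C$ is bounded, then $C_k$ is bounded for large $k$, and $C_k\to C$ in the Hausdorff distance.
- **(F3)** If $M$ is an affine subspace and $0\in\operatorname{int}(C-M)$, then $C_k\cap M\to C\cap M$.

**Lemma 2.3** *Let $F:D\rightrightarrows\mathbb R^n$ have non-empty closed convex images.*

*(i) If $F$ is semi-differentiable at $(x,y)$, then $DF(x,y;0)=T_{F(x)}(y)$, and $DF(x,y;h)\ne\emptyset$ for all $h\in T_D(x)$.*

*(ii) If $F$ is semi-differentiable at $(x,y)$ for every $y\in F(x)$, then $F$ is continuous at $x$.*

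**Proof:** (i) For the first assertion take $h_k=0$. Suppose that $DF(x,y;h)=\emptyset$, so that $d(0,C_k)\to\infty$. Put $\lambda_k=\min\{d(0,C_k),t_k^{-1/2}\}$. Then $(\lambda_kt_k,h_k/\lambda_k)$ is admissible for $0$. The corresponding sets $C_k/\lambda_k$ have distance at least $1$ from the origin, which contradicts $0\in T_{F(x)}(y)$.

(ii) Let $x_k\to x$ and use (1). For each $y\in F(x)$, the sets (2) converge to $T_{F(x)}(y)$, so they contain points $w_k\to0$. Hence $y\in\liminf F(x_k)$.

Now let $y_k\in F(x_k)$ converge to $\bar y$ along a subsequence, and take $y=\operatorname{pr}_{F(x)}\bar y$. By convexity, $(1-t_k)w_k+(y_k-y)\in C_k$ for large $k$. Thus $\bar y-y$ is tangent to $F(x)$ at $y$. It is also normal there, so $\bar y=y\in F(x)$. □

## 3 Partitions of unity

### 3.1 A construction from distances to affine subspaces

Let $\mathcal L$ be the smallest vector space of functions on $X$ that is closed under finite maxima and contains the constants and the functions $d(\cdot,M)$, where $M$ is any non-empty affine subspace.

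Every member of $\mathcal L$ is a difference of two Lipschitz convex functions. Indeed, the generators are Lipschitz and convex, and
$$\max\{u-v,\;u'-v'\}=\max\{u+v',\;u'+v\}-(v+v').$$
So all members of $\mathcal L$ are directionally differentiable. We say that a function is *locally in $\mathcal L$* if it agrees with some member of $\mathcal L$ near each point.

**Lemma 3.1** *For each $\rho>0$ there are countably many indexed families of $1$-Lipschitz functions in $\mathcal L$ with the following properties.*

*(a) For every member $g$, the set $\{g>0\}$ has diameter at most $2\rho$.*

*(b) If $g,g'$ belong to the same family and have different indices, then*
$$g(x)+g'(x')\le\|x-x'\|\qquad\text{for all }x,x'\in X.$$

*(c) For every $x\in X$, some member of some family is positive at $x$.*

**Proof:** Take a well-ordered Hamel basis $(e_\alpha)_{\alpha<\kappa}$ of $X$, and put $X_\beta=\operatorname{span}\{e_\alpha:\alpha<\beta\}$. Then $X_0=\{0\}$ and $X_\kappa=X$. For a limit ordinal $\beta$ we have $X_\beta=\bigcup_{\alpha<\beta}X_\alpha$.

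There will be one family for each finite list of rational numbers $(q_1,\dots,q_k;r)$, $k\ge0$. Its members are indexed by the tuples $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$ of ordinals below $\kappa$. Put
$$z_0=0,\qquad z_j=z_{j-1}+q_je_{\alpha_j},$$
and let $g_{\boldsymbol\alpha}(x)$ be the minimum of the $2k+1$ numbers
$$\rho-\|x-z_k\|,\qquad d(x,z_{j-1}+X_{\alpha_j})-r,\qquad r-d(x,z_j+X_{\alpha_j})\qquad(1\le j\le k). \tag{3}$$
This function is $1$-Lipschitz, belongs to $\mathcal L$, and satisfies (a).

To prove (b), let $j$ be the first position at which $\boldsymbol\alpha$ and $\boldsymbol\alpha'$ differ, say $\alpha_j<\alpha_j'$. The two tuples give the same point $z_{j-1}$. The affine subspace $M=z_{j-1}+X_{\alpha_j'}$ contains $z_j+X_{\alpha_j}$. Therefore
$$g_{\boldsymbol\alpha}(x)\le r-d(x,M),\qquad g_{\boldsymbol\alpha'}(x')\le d(x',M)-r .$$
Adding these inequalities gives (b).

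To prove (c), fix $x$ and start from $z_0=0$. Suppose that $z_{j-1}$ has been chosen. If $\|x-z_{j-1}\|<\rho$, stop and put $k=j-1$. Otherwise let $\beta\le\kappa$ be the least ordinal with
$$d(x,z_{j-1}+X_\beta)<\rho .$$
It is neither zero nor a limit ordinal, so $\beta=\alpha_j+1$ for some $\alpha_j$. By continuity of the distance, there is a rational $q_j$ such that $z_j=z_{j-1}+q_je_{\alpha_j}$ satisfies
$$d(x,z_j+X_{\alpha_j})<\rho\le d(x,z_{j-1}+X_{\alpha_j}). \tag{4}$$
If the procedure continues, the first inequality in (4) forces $\alpha_{j+1}<\alpha_j$. Hence it stops after finitely many steps.

Choose a rational $r<\rho$ larger than all the left-hand sides in (4). Then every number in (3) is positive. □

**Theorem 3.2** *Let $\{U_i\}$ be a family of open subsets of a normed space $X$, with union $\Omega$. There is a family of Lipschitz functions $\psi_j:X\to[0,1]$ such that*

*(i) the support of each $\psi_j$ lies in some $U_i$;*

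*(ii) each point of $\Omega$ has a neighbourhood meeting only finitely many supports, and $\sum_j\psi_j=1$ on $\Omega$;*

*(iii) each $\psi_j$ is locally in $\mathcal L$.*

*In particular, each $\psi_j$ is locally a difference of Lipschitz convex functions and is directionally differentiable everywhere.*

**Proof:** Apply Lemma 3.1 with $\rho=1,\frac12,\frac13,\dots$ For each resulting family and each integer $m\ge1$, form the family of functions
$$\varphi=\min\{1,(mg-1)^+\}.$$
These are $m$-Lipschitz members of $\mathcal L$. The support of $\varphi$ lies in $\{g\ge1/m\}$. By (b), different supports in one such family are at distance at least $2/m$ from each other.

Discard every $\varphi$ whose support lies in no $U_i$, and enumerate the families as $\mathcal F_1,\mathcal F_2,\dots$ By (a) and (c), for every $x\in\Omega$ some retained function equals $1$ near $x$. Indeed, take $\rho$ small, then $g$ with $g(x)>0$, and then $m>2/g(x)$.

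Set
$$\Phi_l=\sum_{\varphi\in\mathcal F_l}\varphi,\qquad M_0=0,\qquad M_l=\max\{\Phi_1,\dots,\Phi_l\}.$$
Since the supports in $\mathcal F_l$ are uniformly separated, $\Phi_l$ is Lipschitz, has values in $[0,1]$, and is locally in $\mathcal L$. The same holds for $M_l$.

For $\varphi\in\mathcal F_l$ define $\psi_{l,\varphi}=(\varphi-M_{l-1})^+$. These functions are Lipschitz and satisfy (i) and (iii). Moreover,
$$\sum_{\varphi\in\mathcal F_l}\psi_{l,\varphi}=(\Phi_l-M_{l-1})^+=M_l-M_{l-1}.$$
Each $x\in\Omega$ has a neighbourhood on which some $M_l$ equals $1$. All functions from later families vanish there. A smaller neighbourhood meets at most one support from each of the first $l$ families. On it the sum telescopes to $1$, which proves (ii). □

Part (i) of the next corollary is the counterpart, for arbitrary normed spaces, of Dommisch's theorem.

**Corollary 3.3** *Let $F:D\rightrightarrows Y$ have non-empty convex images.*

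*(i) If all preimages $F^{-1}(y)$ are open in $D$, then $F$ has a locally Lipschitz, directionally differentiable selection.*

*(ii) If $F$ is lower semi-continuous and $\varepsilon:D\to(0,\infty)$ is continuous, there is a locally Lipschitz, directionally differentiable $f:D\to Y$ with $d(f(x),F(x))<\varepsilon(x)$ for all $x$. This applies in particular to continuous single-valued $F$.*

*(iii) Every closed set $E\subseteq X$ is the zero set of a non-negative, Lipschitz, directionally differentiable function on $X$.*

**Proof:** (i) Write $F^{-1}(y)=U_y\cap D$ with $U_y$ open in $X$. Take the partition of Theorem 3.2, with $\operatorname{supp}\psi_j\subseteq U_{y_j}$, and put $f=\sum_j\psi_jy_j$.

(ii) Apply (i) to $x\mapsto\{y:d(y,F(x))<\varepsilon(x)\}$.

(iii) Carry out the preceding proof for the single open set $X\setminus E$. Let $m_l\ge1$ be a Lipschitz constant of $\Phi_l$. The function $\sum_l2^{-l}m_l^{-1}\Phi_l$ is Lipschitz and vanishes exactly on $E$. By dominated convergence, it can be directionally differentiated term by term. □

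Let us compare the construction with earlier ones. The use of a well-ordering to produce separated families is classical; see Rudin's proof of paracompactness [19]. The passage from such families to partitions of unity is also standard [8, 22]. In the topological argument, however, one stays away from an arbitrary union of earlier sets, and the distance to such a union need not be directionally differentiable. Smooth constructions often use transfinite chains of projections instead, and these are not always available. In Lemma 3.1 the earlier sets are replaced by a subspace, whose distance function is convex, and a finite descent of ordinals replaces the projections.

### 3.2 Stronger notions of differentiability

A *bump* is a real function with bounded non-empty support. Every partition of unity subordinated to a covering by balls contains a bump.

The derivatives in Theorem 3.2 cannot in general be linear, because $\ell_\infty$ has no continuous Gâteaux differentiable bump. This is classical (cf. [8]), and we recall the reason. For $p(x)=\limsup_j|x_j|$ and any $x\in\ell_\infty$, there is a unit vector $h$ with $p(x\pm th)=p(x)+t$ for all $t>0$. If $b$ were such a bump, Ekeland's principle applied to $b^{-2}-p$ would contradict this identity.

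One can also keep nonlinear derivatives and ask for uniformity in the direction:
$$b(x+h)=b(x)+b'(x;h)+o(\|h\|)\qquad(h\to0). \tag{5}$$
This is often called Bouligand differentiability. Recall that a Banach space is *Asplund* if all its separable subspaces have separable duals.

**Theorem 3.4** *Suppose that a Banach space $X$ carries a locally Lipschitz, directionally differentiable bump $b$ satisfying (5) at every point. Then $X$ is an Asplund space.*

**Proof:** We may assume that $b(0)>0$. By restricting $b$ to a closed subspace, we may also assume that $X$ is separable.

Choose non-zero vectors $v_j$ with dense linear span and with $\sum_j\|v_j\|$ so small that $b>0$ on the compact set
$$K=\Big\{\sum_js_jv_j:\ 0\le s_j\le1\Big\}.$$
Let $\mu$ be the distribution of $\sum_js_jv_j$ for independent uniform $s_j$. Then
$$\tilde b(x)=\int_Kb(x+z)\,\mu(dz)$$
is a bump.

The points at which $b$ is not Gâteaux differentiable form an Aronszajn null set [2, Theorem 6.42]. This set is therefore a union of Borel sets $N_j$, where $N_j$ is Lebesgue null on every line parallel to $v_j$. Fix $x$. By Fubini's theorem, $b'(x+z;\cdot)$ is linear for $\mu$-almost every $z$.

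By compactness, there are $L,\delta>0$ such that $b$ is $L$-Lipschitz on each ball of radius $\delta$ centred in $x+K$. Hence $\ell(h)=\int b'(x+z;h)\,\mu(dz)$ is a bounded linear functional. For non-zero $h_k\to0$,
$$\frac{|\tilde b(x+h_k)-\tilde b(x)-\ell(h_k)|}{\|h_k\|}\le\int_K\frac{|b(x+z+h_k)-b(x+z)-b'(x+z;h_k)|}{\|h_k\|}\,\mu(dz).$$
The integrands are eventually bounded by $2L$, and they tend to zero by (5). So $\tilde b$ is Fréchet differentiable everywhere. A separable Banach space with a Fréchet differentiable bump has a separable dual [8, Theorem II.5.3]. □

For a norm in place of a bump, the conclusion is known from [12]. The convolution device goes back to [10].

Theorem 3.4 also restricts second-order differentiability. Suppose that
$$t^{-2}\big(b(x+th')-b(x)-t\,b'(x;h')\big)$$
has a limit as $t\downarrow0$ and $h'\to h$, for every $h$. For $h=0$ the limit is zero. Writing a small increment $v$ as $th'$ with $t=\|v\|^{1/2}$, we obtain (5). Thus on $\ell_1$, $\ell_\infty$ and $C[0,1]$, no locally Lipschitz bump is everywhere twice directionally differentiable in the sense of Hadamard.

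## 4 Directionally differentiable selections and retractions

### 4.1 Gluing outside a closed set

Fix a set $S\subseteq D$. We call a mapping *$S$-regular* if it is continuous and is directionally differentiable at every point of $S$ in its domain.

We say that $F:D\rightrightarrows Y$ has *enough $S$-regular selections at $a$* if the values $g(a)$ are dense in $F(a)$, where $g$ ranges over the $S$-regular selections of $F$ defined on neighbourhoods of $a$ in $D$.

**Lemma 4.1** *Let $F:D\rightrightarrows Y$ have non-empty convex images, and let $E$ be closed in $D$. Suppose that $F$ has enough $S$-regular selections at every point of $D\setminus E$. Let $f:D\to Y$ be continuous with $f(x)\in\operatorname{cl}F(x)$ for all $x$, and let $\varepsilon:D\to(0,\infty)$ be continuous.*

*Then there is a continuous $g:D\to Y$ that is an $S$-regular selection of $F$ on $D\setminus E$ and satisfies*
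$$\|g(x)-f(x)\|\le\min\{\varepsilon(x),d(x,E)^2\}\qquad(x\in D). \tag{6}$$
*At a point of $E$, $g$ is directionally differentiable if and only if $f$ is, and the derivatives then agree.*

**Proof:** Denote the right-hand side of (6) by $\delta(x)$. It is continuous, and positive on $D\setminus E$. For each $a\in D\setminus E$ choose an open set $U_a\subseteq X\setminus E$ containing $a$, and an $S$-regular selection $g_a$ on $U_a\cap D$ with $\|g_a-f\|<\delta$ there.

Take the partition of Theorem 3.2, with $\operatorname{supp}\psi_j\subseteq U_{a_j}$. Put $g=\sum_j\psi_jg_{a_j}$ on $D\setminus E$, and $g=f$ on $E$. Local finiteness and convexity give the assertions on $D\setminus E$, as well as (6).

For $x\in E$ and $x'\in D$ we have $\|g(x')-f(x')\|\le\|x'-x\|^2$. This gives continuity at $x$ and the last assertion. □

### 4.2 Convex subsets of Banach spaces

**Theorem 4.2** *Let $C$ be a non-empty closed convex subset of a Banach space $Y$. There is an everywhere directionally differentiable mapping $r:Y\to C$ with*
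$$\|r(u)-u\|\le5\,d(u,C)\qquad(u\in Y).$$
*Consequently, every directionally differentiable mapping from $C$ into a normed space has a directionally differentiable extension to $Y$.*

**Proof:** We first construct a continuous retraction that is directionally differentiable at the points of $C$.

Put $\operatorname{gap}(K,A)=\inf_{y\in A}d(y,K)$ and $\delta(K)=d(0,K)$. Within this proof, convergence $K_k\to K$ of non-empty closed convex sets means that $\operatorname{gap}(K_k,A)\to\operatorname{gap}(K,A)$ for every non-empty bounded $A$. The gap is $1$-Lipschitz in $A$ for the Hausdorff distance. Hence $K_k\to K$, $w_k\to w$ and $\lambda_k\to\lambda>0$ imply $\lambda_kK_k-w_k\to\lambda K-w$.

*Step 1: an approximate selector.* Well-order the closed ball of radius $2$ about the origin as $(y_\alpha)_{\alpha<\kappa}$. For $\delta(K)=1$, put $m_0(K)=0$ and
$$m_\beta(K)=\big(1-2\operatorname{gap}(K,\{y_\alpha:\alpha<\beta\})\big)^+,\qquad \omega_\alpha=m_{\alpha+1}-m_\alpha .$$
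The numbers $m_\beta(K)$ are non-decreasing in $\beta$ and continuous at limit ordinals, and $m_\kappa(K)=1$. By transfinite induction, the non-negative weights $\omega_\alpha(K)$ have sum $1$. If $\omega_\alpha(K)>0$, then $d(y_\alpha,K)<1/2$. Therefore
$$a(K)=\sum_\alpha\omega_\alpha(K)\,y_\alpha$$
satisfies $\|a(K)\|\le2$ and $d(a(K),K)\le1/2$.

Along a convergent sequence of such sets, each weight converges and the sum remains $1$. So the weights converge in $\ell_1$, and $a$ is sequentially continuous.

For general $K$, put $a(K)=\delta(K)\,a(K/\delta(K))$ if $\delta(K)>0$, and $a(K)=0$ otherwise. The extended mapping is sequentially continuous and positively homogeneous, and
$$\|a(K)\|\le2\delta(K),\qquad\delta(K-a(K))\le\delta(K)/2 .$$

*Step 2: an exact selector.* Define
$$K^0=K,\qquad K^{j+1}=K^j-a(K^j),\qquad s(K)=\sum_{j\ge0}a(K^j).$$
The $j$-th term has norm at most $2^{1-j}\delta(K)$. The distance from the sum of the first $j$ terms to $K$ is $\delta(K^j)$, which tends to zero. Thus $s(K)\in K$ and $\|s(K)\|\le4\delta(K)$. The mapping $s$ is sequentially continuous and positively homogeneous.

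*Step 3: the retraction.* The mapping $p(u)=u+s(C-u)$ is a continuous retraction onto $C$, with $\|p(u)-u\|\le4d(u,C)$.

Let $y\in C$. As $t\downarrow0$, the sets $(C-y)/t$ increase, and their union is dense in $T_C(y)$. So they converge to $T_C(y)$ in the above sense. For $t_k\to0^+$ and $w_k\to w$, it follows that
$$\frac{p(y+t_kw_k)-y}{t_k}=w_k+s\Big(\frac{C-y}{t_k}-w_k\Big)\longrightarrow w+s\big(T_C(y)-w\big).$$
Hence $p$ is directionally differentiable at every point of $C$.

Apply Lemma 4.1 with $D=S=Y$, $F\equiv C$, $E=C$, $f=p$ and $\varepsilon=1$, using constant local selections. This yields $r$, since $\min\{1,d^2\}\le d$ for $d\ge0$. Extensions are obtained by composition with $r$. □

Continuous selections under continuity of gap functionals were studied by Gutev [13]. Steps 1 and 2 give a homogeneous version suited to our purpose. The metric projection cannot replace $r$, since it may fail to be directionally differentiable even in the Euclidean plane [21].

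### 4.3 Multifunctions with images in $\mathbb R^n$

We now combine partitions of unity with the Steiner center $\operatorname{st}(K)$ of a non-empty compact convex set $K\subseteq\mathbb R^n$. We need only that it is continuous for the Hausdorff distance and satisfies
$$\operatorname{st}(K)\in K,\qquad\operatorname{st}(\lambda K+y)=\lambda\operatorname{st}(K)+y\quad(\lambda>0);$$
see [1, Chapter 9].

For $F:D\rightrightarrows\mathbb R^n$, define
$$S_F=\{x\in D:\ F\text{ is semi-differentiable at }(x,y)\text{ for all }y\in\operatorname{ri}F(x)\}.$$
No differentiability is required at relative boundary points of the images.

**Theorem 4.3** *Let $F:D\rightrightarrows\mathbb R^n$ be continuous, with non-empty closed convex images. For every continuous selection $f$ of $F$ and every continuous $\varepsilon:D\to(0,\infty)$, there is a continuous selection $g$ of $\operatorname{ri}F$ that is directionally differentiable at every point of $S_F$ and satisfies $\|g-f\|\le\varepsilon$.*

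**Proof:** Put $S=S_F$. By Lemma 4.1 with $E=\emptyset$, it suffices to show that $\operatorname{ri}F$ has enough $S$-regular selections at every $a\in D$. We use downward induction on $m=\dim F(a)$. Assume the assertion at all points whose images have dimension greater than $m$. For $m=n$ this assumption is void.

Fix $b\in\operatorname{ri}F(a)$. Let $L$ be the linear subspace parallel to the affine hull of $F(a)$. Let $P$ be the orthogonal projection onto $L$, and put $N=L^\perp$.

Choose an $m$-simplex in $F(a)$ with $b$ in its relative interior. By lower semi-continuity, nearby images contain points close to its vertices. So $a$ has an open neighbourhood $V$ in $D$ with
$$Pb\in\operatorname{int}_L P(F(x))\qquad(x\in V). \tag{7}$$
In particular, $\dim F(x)\ge m$ on $V$. The same argument at other points shows that $\dim F(\cdot)$ is lower semi-continuous. Hence
$$E=\{x\in V:\dim F(x)=m\}$$
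is closed in $V$.

Consider the slices $G(x)=F(x)\cap(b+N)$. By (7) and (F3), they are non-empty and depend continuously on $x\in V$. Since $G(a)=\{b\}$, (F2) allows us to shrink $V$ so that all slices are compact. Then $f_0(x)=\operatorname{st}(G(x))$ is a continuous selection of $F$ on $V$, and $f_0(a)=b$.

For $x\in E$, the projection $P$ maps the affine hull of $F(x)$ bijectively onto $L$. Therefore $G(x)=\{f_0(x)\}$ and $f_0(x)\in\operatorname{ri}F(x)$. Moreover, the linear subspace $L_x$ parallel to that affine hull satisfies
$$L_x\oplus N=\mathbb R^n. \tag{8}$$

*Claim: $f_0$ is directionally differentiable at every $x\in E\cap S$.*

Put $y=f_0(x)$, and let $(t_k,h_k)$ be admissible for $h$. By Lemma 2.3, the sets $C_k$ in (2) converge to the non-empty set $C=DF(x,y;h)$, and $DF(x,y;0)=L_x$.

We first show that $C+L_x=C$. Given $w\in C$ and $z\in F(x)$, choose $w_k\in C_k$ and $z_k\in F(x+t_kh_k)$ converging to $w$ and $z$. For $\lambda>0$ and large $k$, convexity gives
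$$(1-\lambda t_k)w_k+\lambda(z_k-y)\in C_k .$$
Thus $w+\lambda(z-y)\in C$. The vectors $\lambda(z-y)$ fill $L_x$, because $y\in\operatorname{ri}F(x)$. Together with (8), this gives $C+N=\mathbb R^n$. By (F3),
$$C_k\cap N\to C\cap N\ne\emptyset .$$

Next we show that $C\cap N$ is bounded. Otherwise it contains points $w_j$ with $\lambda_j=\|w_j\|\to\infty$ and $w_j/\lambda_j\to e$, a unit vector in $N$. Choose increasing indices $k_j$ such that $\lambda_jt_{k_j}\le1/j$ and $d(w_j,C_{k_j})\le1$. The sequence $(\lambda_jt_{k_j},h_{k_j}/\lambda_j)$ is admissible for $0$, so $C_{k_j}/\lambda_j\to L_x$. It follows that $e\in L_x$, contrary to (8).

By (F2), the sets $C_k\cap N$ therefore converge in the Hausdorff distance. Since $C_k\cap N=t_k^{-1}(G(x+t_kh_k)-y)$, we obtain
$$t_k^{-1}\big(f_0(x+t_kh_k)-y\big)=\operatorname{st}(C_k\cap N)\longrightarrow\operatorname{st}(C\cap N).$$
This proves the claim.

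The induction hypothesis holds at every point of $V\setminus E$. Apply Lemma 4.1 on $V$ to $\operatorname{ri}F$, $E$ and $f_0$. By the claim, the resulting mapping is an $S$-regular selection of $\operatorname{ri}F$ on all of $V$. Its value at $a$ is $b$, and the induction is complete. □

A *retraction onto $F$* is a mapping $r:D\times\mathbb R^n\to\mathbb R^n$ such that $r(x,u)\in F(x)$ for all $(x,u)$, and $r(x,u)=u$ whenever $u\in F(x)$.

**Theorem 4.4** *Let $F:D\rightrightarrows\mathbb R^n$ be continuous, with non-empty closed convex images. There is a continuous retraction $r$ onto $F$ with the following properties.*

*(i) $r$ is directionally differentiable at every $(x,u)$ with $x\in S_F$ and $u\notin F(x)$.*

*(ii) At a point $(x,y)\in\operatorname{graph}F$, $r$ is directionally differentiable if and only if $F$ is semi-differentiable. In that case*
$$r'(x,y;h,w)=\operatorname{pr}_{DF(x,y;h)}w. \tag{9}$$

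**Proof:** By (F1), the mapping $p(x,u)=\operatorname{pr}_{F(x)}u$ is continuous. Theorem 4.3, applied to the selections $p(\cdot,y)$, shows that $(x,u)\mapsto F(x)$ has enough $(S_F\times\mathbb R^n)$-regular selections at every point. Apply Lemma 4.1 to this multifunction, with $E=\operatorname{graph}F$ and $f=p$. We obtain a continuous retraction $r$ satisfying (i).

Suppose that $F$ is semi-differentiable at $(x,y)$. If $(t_k,h_k)$ is admissible for $h$ and $w_k\to w$, then Lemma 2.3 and (F1) give
$$t_k^{-1}\big(p(x+t_kh_k,\,y+t_kw_k)-y\big)=\operatorname{pr}_{C_k}w_k\longrightarrow\operatorname{pr}_{DF(x,y;h)}w .$$
By Lemma 4.1, $r$ has the same derivative.

Conversely, let $r$ be any retraction onto $F$ that is directionally differentiable at $(x,y)\in\operatorname{graph}F$. Fix $h$ and put $R(w)=r'(x,y;h,w)$. The difference quotients of $r$ lie in $C_k$, so $R(\mathbb R^n)\subseteq\liminf C_k$.

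If $w_k\in C_k$ converge to $w$ along a subsequence, then $r(x+t_kh_k,y+t_kw_k)=y+t_kw_k$. Hence $R(w)=w$, and so $\limsup C_k\subseteq R(\mathbb R^n)$. Thus $C_k\to R(\mathbb R^n)$ for every sequence admissible for $h$. □

**Corollary 4.5** *Let $X$ be a normed space, and let $F:X\rightrightarrows\mathbb R^n$ have non-empty closed convex images. The following are equivalent:*

*(a) $F$ is semi-differentiable at every point of its graph;*

*(b) there is an everywhere directionally differentiable retraction onto $F$.*

*Suppose that these conditions hold. Let $(\bar x,\bar y)\in\operatorname{graph}F$, and let $z$ be a continuous positively homogeneous selection of $DF(\bar x,\bar y;\cdot)$. Then $F$ has an everywhere directionally differentiable selection $g$ with $g(\bar x)=\bar y$ and $g'(\bar x;\cdot)=z$.*

**Proof:** Under (a), $F$ is continuous by Lemma 2.3, and $S_F=X$. So Theorem 4.4 gives (b). The last part of its proof gives the converse.

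The continuous selection $f(x)=r(x,\bar y+z(x-\bar x))$, with $r$ from Theorem 4.4, has value $\bar y$ at $\bar x$. By (9), its derivative there is $z$. Apply Lemma 4.1 with $S=X$ and $E=\{\bar x\}$, using the selections $r(\cdot,u)$. □

For multifunctions that are semi-differentiable on their whole graph, this turns the pointwise conclusion of [4, Theorem 4.3] into a global one. The device of projecting $\bar y+z(x-\bar x)$ comes from that proof. For projections onto moving sets see also [6]. Corollary 4.5 can be viewed as a differentiable counterpart of the Lipschitz parametrization theorems in [1, Chapter 9].

**Remark 4.6** The target $\mathbb R^n$ cannot be replaced by an arbitrary Banach space, for a standard reason. Let $T:\ell_1\to\ell_2$ be a bounded linear surjection, and put $F=T^{-1}$. The sets (2) equal $T^{-1}(h_k)$ and converge in the Hausdorff distance.

A directionally differentiable selection would be pointwise Lipschitz, by differentiability in the direction $0$. By Baire's theorem it would be Lipschitz on some ball, and hence Gâteaux differentiable somewhere [2, Theorem 6.42]. Its derivative would embed $\ell_2$ isomorphically into $\ell_1$, which is impossible.

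## 5 Castaing representations and delta-theorems

A *Castaing representation* of $F$ is a sequence of Borel selections $f_j$ such that $\{f_j(x)\}$ is dense in $F(x)$ for every $x$.

Let $x_k$ be Borel random elements with values in $D$, and let $\bar x\in D$. Suppose that
$$t_k^{-1}(x_k-\bar x)\xrightarrow{d}\zeta,\qquad t_k\to0^+, \tag{10}$$
where $\zeta$ takes values in a separable subspace of $X$. By the portmanteau theorem, $\zeta\in T_D(\bar x)$ almost surely.

The delta-theorem states the following; see [20] and [23, Theorem 1.11.1]. If a Borel mapping $f:D\to Y$ is directionally differentiable at $\bar x$, then
$$t_k^{-1}\big(f(x_k)-f(\bar x)\big)\xrightarrow{d}f'(\bar x;\zeta). \tag{11}$$

**Theorem 5.1** *Let $F:D\rightrightarrows\mathbb R^n$ be continuous, with non-empty closed convex images. Then $F$ has a Castaing representation by continuous selections $f_j$ with the following property. For every $\bar x\in S_F$ and every sequence satisfying (10),*
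$$t_k^{-1}\big(f_j(x_k)-f_j(\bar x)\big)\xrightarrow{d}f_j'(\bar x;\zeta)\in DF(\bar x,f_j(\bar x);\zeta),$$
*jointly for any finite set of indices $j$.*

**Proof:** Let $\{u_i\}$ be a dense sequence in $\mathbb R^n$. By Theorem 4.3, each selection $x\mapsto\operatorname{pr}_{F(x)}u_i$ can be approximated within $1/m$, for every $m$, by an $S_F$-regular selection of $\operatorname{ri}F$. These countably many selections form a Castaing representation.

Apply (11) to finitely many of them at a time. Since $f_j(\bar x)\in\operatorname{ri}F(\bar x)$, the semi-derivative in the statement exists. It contains the limits of the difference quotients of $f_j$. □

The representation in [4, Corollary 5.6] is adapted to a given point $\bar x$. The one above is chosen without knowledge of $\bar x$, so the random vectors $f_j(x_k)$ can serve as estimators.

## 6 Stochastic programs

We first consider nearly optimal decisions. Let $C$ be a non-empty convex subset of a normed space $Y$. Let $X=\ell_\infty(C)$ be the space of bounded functions on $C$ with the supremum norm, and let $D$ consist of the convex functions in $X$. An element $Q\in D$ represents an expected total cost or an estimate of it.

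**Proposition 6.1** *For every $\varepsilon>0$ there is a locally Lipschitz, everywhere directionally differentiable decision rule $f:D\to C$ such that*
$$Q(f(Q))<\inf_CQ+\varepsilon\qquad(Q\in D).$$
*Whenever estimates $Q_k\in D$ of some $Q\in D$ satisfy (10), the decisions $f(Q_k)$ satisfy (11).*

**Proof:** The multifunction $Q\mapsto\{y\in C:Q(y)<\inf_CQ+\varepsilon\}$ has non-empty convex images and open preimages. Apply Corollary 3.3(i) and the delta-theorem. □

For exact solutions, consider the two-stage model of [4, Section 6]. Let $C\subseteq\mathbb R^n$ be a non-empty bounded polyhedron, $H$ a symmetric positive semidefinite matrix, $c\in\mathbb R^n$, and $A$ an $m\times n$ matrix. Put
$$\Psi(Q)=\operatorname{argmin}\big\{\tfrac12\langle y,Hy\rangle+\langle c,y\rangle+Q(Ay):\ y\in C\big\}.$$
Now let $X=C^{1,1}(A(C))$, and let $D$ consist of the strictly convex functions in $X$.

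The mapping $\Psi$ is continuous on $D$. To see this, put $By=(Ay,Hy,\langle c,y\rangle)$. Each convex summand of the objective is affine on the segment between two solutions. It follows that $B$ has a single value $\beta(Q)$ on $\Psi(Q)$, and that
$$\Psi(Q)=\{y\in C:By=\beta(Q)\}.$$
Since $\Psi$ has a closed graph and $C$ is compact, $\beta$ is continuous. Hoffman's error bound for linear systems then gives the continuity of $\Psi$.

Let $Q_\mu\in D$ be the expected recourse function of a linear second stage with random right-hand side. Assume complete recourse, dual feasibility and a finite first moment of $\mu$. Assume further that $Q_\mu$ is strongly convex near the single point of $A(\Psi(Q_\mu))$ and twice continuously differentiable there. By a theorem of Dentcheva and Römisch ([7]; see [4, Theorem 6.4]), $\Psi$ is then semi-differentiable at $(Q_\mu,y)$ for every $y\in\Psi(Q_\mu)$.

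Theorem 4.4 therefore gives one continuous mapping $r$ with
$$\Psi(Q)=\{r(Q,u):u\in\mathbb R^n\}\qquad(Q\in D),$$
which is directionally differentiable at $(Q_\mu,u)$ for all $u$ and all such $\mu$. If estimates $Q_k\in D$ of $Q_\mu$ satisfy (10), then every selection $r(\cdot,u)$ satisfies the central limit formula (11), and these selections together pass through every solution.
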